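\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{How Far the Local Lemma Bound on the Writing Capacity of Directed Graphs Can Be Improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The writing capacity $C(G)$ of a directed state transition graph $G$ is the largest domatic number of a subgraph of $G$. We study its worst case over graphs with outbound degrees at least $\delta$ and inbound degrees at most $\Delta$. Wadayama, Izumi and Ono obtained a lower bound of about $\delta/(3\ln\Delta)$ from the Lov\'asz local lemma (LLL). We prove that the worst case is $(1+o(1))\,\delta/\ln(\Delta/\delta)$ when $\delta\to\infty$ and $\delta^2\le\Delta\le e^{o(\delta)}$. For every fixed $M\ge3$, the smallest $\Delta$ that permits $C(G)<M$ is $(M/(M-1))^\delta$ up to a factor polynomial in $\delta$. Thus LLL gives the correct exponential rate, although it makes no use of the choice of a subgraph. The case $M=2$ is an exception. There LLL gives about $2^\delta$, while the true threshold is $4^{\delta-O(\delta^{1/3})}$.
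\end{abstract}

\section{Introduction}

In flash memory and related devices, one write operation can reach only some of the states of the device. A rewriting code must therefore represent every message by many states, so that each message is always one operation away. Compressed rank modulation \cite{EnGad} is a code of this kind. Wadayama, Izumi and Ono \cite{WIO} formulated the general design task as the {\em subgraph domatic partition} problem. One selects some states of a directed graph $G$ and colors them, so that every selected state sees all colors on itself and its outbound neighbors. The largest possible number of colors is the {\em writing capacity} $C(G)$.

Suppose that all outbound degrees are at least $\delta$ and all inbound degrees are at most $\Delta$. Lemma 2 of \cite{WIO} uses the Lov\'asz local lemma (LLL) to obtain roughly $\delta/(3\ln\Delta)$ colors. More refined arguments give $(1-o(1))\delta/\ln\Delta$ colors. They are due to Feige et al.\ \cite{Feige} for undirected graphs and to Bollob\'as et al.\ \cite{BPRS} for hypergraphs, and the latter result applies to outbound neighborhoods. Two colors are possible exactly when $G$ has an even directed cycle. Alon and Linial \cite{AL} showed that such a cycle exists if $\Delta<(2^\delta-e)/(e\delta)$; see \cite{Sason} for a recent account. Thomassen \cite{Thomassen} constructed graphs without one for $\Delta=4^\delta$.

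The aim of this paper is to find out how much these guarantees can be improved. LLL is known to be tight for satisfiability \cite{GST}, and the bound of \cite{BPRS} is asymptotically tight for hypergraphs. In those problems every constraint has to be met. A code designer, however, may discard a state together with its constraint. A matching example must therefore defeat all subgraphs at once.

Our main construction does so for every number $M\ge3$ of colors. It uses gadgets, called {\em gates}, which turn a single violated constraint into the loss of all states. The gates are built from one another in $\delta-1$ rounds, and the inbound degree does not grow from round to round. Each round uses the near-unanimity argument of Baker and Pixley \cite{BP} from universal algebra. For fixed $M\ge3$, the resulting graphs match the LLL condition on $\Delta$ up to a factor polynomial in $\delta$.

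We complement the construction with two lower bounds. The first replaces $\ln\Delta$ by $\ln(\Delta/\delta)$, and is asymptotically optimal for $\delta^2\le\Delta\le e^{o(\delta)}$. The second raises the base of the exponential in the Alon--Linial condition from $2$ to the optimal value $4$. It relies on a theorem of Robertson, Seymour and Thomas \cite{RST}.

\section{Preliminaries}

\subsection{Notation}

Graphs are finite, non-empty and directed, without loops or parallel edges. Two opposite edges are allowed. The set of outbound neighbors of a node $v$ is $\Gamma(v)$, and $N(v)=\Gamma(v)\cup\{v\}$. A {\em $(\delta,\Delta)$-graph} has all outbound degrees at least $\delta$ and all inbound degrees at most $\Delta$, where $\Delta\ge\delta\ge2$ are integers. For a number $M\ge2$ of colors we write
\[
\lambda=\frac{M}{M-1}.
\]

We use LLL in the following form \cite{AS}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

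\subsection{Writing capacity}

A {\em partial $M$-coloring} assigns colors from $\{1,\dots,M\}$ to some of the nodes. A colored node $v$ is {\em satisfied} if all $M$ colors occur in $N(v)$. The coloring is {\em valid} if at least one node is colored and all colored nodes are satisfied.

\begin{definition}[Writing capacity \cite{WIO}]
$C(G)$ is the largest $M$ for which $G$ has a valid partial $M$-coloring.
\end{definition}

The colored nodes are the states used by the code, and the color of a state is the message it stores. Merging colors shows that valid partial $M$-colorings exist for all $M\le C(G)$. Deleting nodes or edges cannot increase $C(G)$.

\begin{example}
Following Zelinka \cite{Zelinka}, take a complete bidirectional graph on $2\delta$ nodes. For each $\delta$-subset of it, add a node with edges to that subset. In any $4$-coloring of all nodes, some $\delta$-subset carries at most two colors, so the domatic number is at most $3$. Yet discarding the added nodes shows that $C(G)\ge2\delta$.
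\end{example}

\begin{example}\label{even}
An even directed cycle can be colored alternately. Conversely, in a valid partial $2$-coloring every colored node has an outbound neighbor of the other color, and following such edges produces an even cycle. Hence $C(G)\ge2$ if and only if $G$ has an even directed cycle.
\end{example}

\subsection{Worst-case capacity}

Let $c(\delta,\Delta)$ be the minimum of $C(G)$ over all $(\delta,\Delta)$-graphs. Let $T(M,\delta)$ be the least $\Delta$ for which some $(\delta,\Delta)$-graph has $C(G)<M$. Thus $c(\delta,\Delta)\ge M$ if and only if $\Delta<T(M,\delta)$.

\section{Main contributions}

The first theorem locates the threshold for three or more messages. Its lower bound is the usual application of LLL. The upper bound is our main construction.

\begin{theorem}[Three or more messages]\label{thm1}
For all $M\ge3$ and $\delta\ge2$,
\begin{equation}\label{threshold}
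\frac{\lambda^\delta}{6M\delta}<T(M,\delta)\le
2\delta+\frac{\delta^2\ln(eM)}{M}\,\lambda^\delta .
\end{equation}
\end{theorem}

\begin{theorem}[Growing number of messages]\label{thm2}
If $\delta\to\infty$, $\Delta\ge\delta^2$ and $\ln\Delta=o(\delta)$, then
\[
c(\delta,\Delta)=(1+o(1))\,\frac{\delta}{\ln(\Delta/\delta)}.
\]
\end{theorem}

In this range, the bound of \cite{WIO} can thus be improved asymptotically by the factor $3\ln\Delta/\ln(\Delta/\delta)$ and by no more. This factor lies between $3$ and $6$. At $\Delta=\delta^2$, Theorem \ref{thm2} also doubles the guarantee obtained from \cite{BPRS}.

\begin{theorem}[Two messages]\label{thm3}
As $\delta\to\infty$,
\[
4^{\delta-O(\delta^{1/3})}\le T(2,\delta)\le4^\delta .
\]
\end{theorem}

The upper bound in Theorem \ref{thm3} is Thomassen's, and our contribution is the lower bound. Theorems \ref{thm1} and \ref{thm3} give exact values when $\Delta$ is exponential. For fixed $\beta$ in the ranges below and all large $\delta$,
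\[
c(\delta,\lfloor\beta^\delta\rfloor)=
\begin{cases}
1, & \beta\ge4,\\
2, & \frac32<\beta<4,\\
M, & \frac{M+1}{M}<\beta<\frac{M}{M-1},\ M\ge3 .
\end{cases}
\]

These results concern degrees only. The graphs we construct are very large and are not bidirectional.

\section{Bounds on writing capacity}

\subsection{Upper bound based on gates}

In this subsection $M\ge3$ and $\delta\ge2$ are fixed, and
\[
D=\left\lfloor\delta\lambda^\delta\ln(eM)/M\right\rfloor+1 .
\]
We start from a hypergraph with no small transversal. Random constructions of this type are standard; see \cite{Alon}.

\begin{lemma}\label{hyper}
For some $u$ there is a $\delta$-uniform hypergraph $\cal H$ on $u$ points, with maximum degree at most $D$, in which every set of at most $u/M$ points is disjoint from some edge.
\end{lemma}
(Proof)
Let $u$ be a multiple of $M\delta$. Take as edges the parts of $D$ independent uniformly random partitions of the points into $\delta$-sets.

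A random set containing each point independently with probability $1/M$ meets all parts of a fixed partition with probability $(1-\lambda^{-\delta})^{u/\delta}$. Its most likely size is $u/M$, which therefore has probability at least $1/(u+1)$. By conditioning and symmetry, a fixed set of size $u/M$ meets all parts of a random partition with probability at most $(u+1)\exp(-u\lambda^{-\delta}/\delta)$. The expected number of sets of size $u/M$ that meet all edges is thus at most
\[
(eM)^{u/M}(u+1)^D\exp(-Du\lambda^{-\delta}/\delta).
\]
By the choice of $D$, this tends to $0$ as $u\to\infty$. \qed

A {\em block} is a set of $\delta$ nodes. Under a partial coloring, a block is {\em blank} if none of its nodes is colored.

\begin{definition}[Gate]
A {\em $K$-gate} is an acyclic graph with $K$ {\em input} blocks and one {\em output} block, all disjoint, which has the following properties.
\begin{enumerate}
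\item Input nodes have outbound degree $0$. All other nodes have outbound degree $\delta$.
\item The inbound degree is $0$ on the output, at most $\delta$ on the inputs, and at most $\delta(D+1)$ everywhere.
\item Consider any partial $M$-coloring in which all colored non-input nodes are satisfied. If at least $K-1$ inputs are blank, then the output is blank.
\end{enumerate}
\end{definition}

In particular, the output of a $1$-gate is blank whatever happens on its input.

\begin{lemma}[Existence of gates]\label{gates}
A $K$-gate exists for every $K$ with $1\le K\le\delta$.
\end{lemma}
(Proof)
We use downward induction on $K$. For $K=\delta$, give the $j$th output node an edge to the $j$th node of each input. If all but at most one of the inputs are blank, an output node sees at most two colors, including its own. Since $M\ge3$, it cannot be colored.

Now suppose that a $(K+1)$-gate exists, where $K\ge1$. We start with $K$ input blocks and add nodes whose edges lead only to older nodes. All colorings below are as in property 3.

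To {\em attach} a block to a $\delta$-set $S$ means to create $\delta$ new nodes, each with edges to all of $S$. Since $M\ge3$, the attached block is blank whenever $S$ carries at most one color. The {\em replicas} of a block $B$ are the blocks $B_1,B_2,\dots$ of a single chain, in which $B_1$ is attached to $B$ and $B_{j+1}$ is attached to $B_j$. We make the chain as long as needed. If $B$ is blank, so are its replicas. The chain adds at most $\delta$ to any inbound degree.

{\em Tests.} Let $U$ be the union of $u$ replicas of each input, so that $|U|=K\delta u$. Place $K\delta$ disjoint copies of $\cal H$ on $U$. A subset of $U$ of size at most $|U|/M$ has at most $u/M$ points in some copy, and hence is disjoint from some edge.

For every edge $S$, attach a block $P_S$ to $S$ and a block $Q_S$ to $P_S$. If a color $i$ is absent from $S$, then every colored node of $P_S$ must itself have color $i$. It follows that $Q_S$ is blank.

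{\em Combining the tests.} Let $\cal X$ be the family of all subsets of $U$ of size at most $\delta u/M$. By a {\em class} we mean the set of all nodes of $U$ having some given color; a class may be empty. For each non-empty ${\cal Y}\subseteq{\cal X}$, in order of increasing size, we define a block $B({\cal Y})$ such that
\begin{equation}\label{inv}
{\cal Y}\text{ contains a class}\ \Longrightarrow\ B({\cal Y})\text{ is blank}.
\end{equation}

If $|{\cal Y}|\le K$, the union of the members of $\cal Y$ has size at most $|U|/M$. Choose an edge $S$ disjoint from this union and put $B({\cal Y})=Q_S$. Then (\ref{inv}) holds.

If $|{\cal Y}|>K$, choose distinct members $X_0,\dots,X_K$ of $\cal Y$. Take an unused replica of each block $B({\cal Y}\setminus\{X_j\})$, and make these replicas the inputs of a new $(K+1)$-gate. Let $B({\cal Y})$ be its output. A class in $\cal Y$ belongs to at least $K$ of the families ${\cal Y}\setminus\{X_j\}$. At least $K$ inputs of the new gate are then blank, and (\ref{inv}) follows.

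We declare $B({\cal X})$ to be the output. If at least $K-1$ of the original inputs are blank, at most $\delta u$ nodes of $U$ are colored. The smallest class then belongs to $\cal X$, so the output is blank. This proves property 3, and property 1 is clear.

It remains to check the inbound degrees. A node of $U$ receives at most $\delta$ edges from its chain and at most $\delta D$ from the blocks $P_S$. A node of any other replica receives at most $\delta$ edges from its chain and at most $\delta$ from a gate. The original inputs, the blocks $P_S$ and $Q_S$, and the outputs of the inner gates have inbound degree at most $\delta$. The remaining nodes of the inner gates receive no new edges, and nothing is attached to $B({\cal X})$. Hence property 2 holds. \qed

\subsection{Proof of Theorem \ref{thm1}}

Take a $1$-gate and add all edges from its input to its output. The resulting graph $G$ has all outbound degrees equal to $\delta$ and all inbound degrees at most $\delta(D+1)$.

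Suppose that $G$ has a valid partial $M$-coloring. The output is blank by property 3. The input has edges only to the output, so it is blank too. The colored nodes therefore induce an acyclic graph, and one of them has no colored outbound neighbor. That node is not satisfied, a contradiction. Thus $C(G)<M$ and $T(M,\delta)\le\delta(D+1)$, which gives the upper bound in (\ref{threshold}).

For the lower bound, keep exactly $\delta$ outgoing edges at each node of a $(\delta,\Delta)$-graph, and color all nodes independently and uniformly. The event that $N(v)$ misses a color has probability at most $M\lambda^{-\delta}$. It is independent of all but $(\delta+1)\Delta\le2\delta\Delta-1$ of the other such events. LLL gives $C(G)\ge M$ whenever $6M\delta\Delta\le\lambda^\delta$. \qed

\subsection{Lower bound based on deletion}

In the construction above, a test consists of $\delta$ nodes with the same outbound neighbors, which costs a factor $\delta$ in the inbound degree. The next lemma shows that this cost is essentially unavoidable. As in \cite{Feige}, we color in two rounds. Failures shared by many nodes are repaired together in the second round, and nodes with other failures are deleted.

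\begin{lemma}[Deletion lower bound]\label{deletion}
Fix $0<\varepsilon\le1/6$ and $a\ge2$. If $\delta$ is sufficiently large and $\delta^2\le\Delta\le\delta^a$, then
\[
c(\delta,\Delta)\ge M:=\left\lfloor\frac{(1-\varepsilon)\delta}{\ln(\Delta/\delta)}\right\rfloor .
\]
\end{lemma}
(Proof)
Keep exactly $\delta$ outgoing edges at each node. Put
\begin{gather*}
k=\delta/M,\qquad b=\lceil48a/\varepsilon\rceil,\qquad p=k^{4b}e^{1-k},\\
s=\delta^{1-\varepsilon/2},\qquad r=\delta^{1-\varepsilon/4}.
\end{gather*}
We have $k=O(\ln\delta)$, $k\ge(1+\varepsilon+\varepsilon^2)\ln(\Delta/\delta)$ and $\Delta/\delta\ge\delta$. For large $\delta$ it follows that
\begin{equation}\label{pbound}
\delta^2p\le\Delta p\le\delta^{1-\varepsilon}.
\end{equation}

{\em First round.} Color all nodes independently and uniformly. A {\em literal} is a pair $(w,i)$ of a node and a color. It is {\em true} if $w$ has color $i$. Each node $v$ has one {\em demand} for each color $i$, consisting of the $\delta$ literals $(w,i)$ with $w\in\Gamma(v)$. Demands of different nodes are regarded as different.

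A demand is {\em $j$-weak} if fewer than $jb$ of its literals are true. A literal is {\em $j$-popular} if it lies in at least $s$ demands that are $j$-weak. Let $W_{j,l}$ be the set of nodes having a $j$-weak demand in which more than half of the literals are not $l$-popular. We shall delete $W_{2,4}$, which is a subset of $W_{3,3}$.

If $t$ demands together contain $L$ distinct literals, then
\begin{equation}\label{joint}
\Pr[\text{all }t\text{ are 4-weak}]\le k^{4bt}e^{(1-k)L/\delta}.
\end{equation}
Indeed, the number $Z$ of true literals among them is a sum of independent indicators, one per node, with mean $kL/\delta$. Hence ${\rm E}[k^{-Z}]\le e^{(1-k)L/\delta}$. The event in (\ref{joint}) implies $Z<4bt$, so Markov's inequality applies.

For each node $v$ we consider three bad events:
\begin{itemize}
\item[(A)] at least $s$ of the literals $(v,i)$ are $4$-popular;
\item[(B)] $|\Gamma(v)\cap W_{3,3}|\ge r$;
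\item[(C)] $\Gamma(v)\cap W_{2,4}$ contains $b$ nodes of the same color.
\end{itemize}

For (A), fix $t=\lceil s\rceil$ distinct colors. There are at most $\Delta^t$ ways to choose one demand containing $(v,i)$ for each of these colors $i$. The chosen demands are disjoint, so all are $4$-weak with probability at most $p^t$. If all $t$ literals are $4$-popular, this happens for at least $s^t$ choices. By Markov's inequality and (\ref{pbound}),
\[
\Pr[{\rm A}]\le\binom Mt\left(\frac{\Delta p}{s}\right)^t\le(e/k)^t .
\]

For (B), call a sequence of demands of nodes in $\Gamma(v)$ {\em spread} if each member has at least $\delta/4$ literals that occur in no earlier member. If (B) holds, there is a set $\cal P$ of at least $r$ such demands, each $3$-weak and each with more than $\delta/2$ literals that are not $3$-popular.

Consider a spread sequence of length less than $b$. A member of $\cal P$ that cannot be appended has more than $\delta/4$ of its non-popular literals in the union of the sequence. This union has at most $b\delta$ literals, and each non-popular one lies in fewer than $s$ members of $\cal P$. So at most $4bs\le r/2$ members are excluded. Thus (B) yields at least $(r/2)^b$ spread sequences of $b$ demands, all of them $4$-weak.

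We bound the expected number of such sequences using (\ref{joint}), one member at a time. There are at most $\delta M$ choices with a new color, each contributing a factor $p$. There are at most $b\delta$ choices with an earlier color, each contributing at most $k^{4b}e^{(1-k)/4}\le\delta^{-1/4+o(1)}$. The expectation is therefore at most $(2\delta^{1-\varepsilon})^b$, and
\[
\Pr[{\rm B}]\le(4\delta^{-3\varepsilon/4})^b\le\delta^{-\varepsilon b/4}.
\]

For (C), note that recoloring $b$ nodes changes the number of true literals of any demand by at most $b$. A node that is in $W_{2,4}$ after such a change was therefore in $W_{3,3}$ before it. Conditioning a $b$-set $Q$ to have color $i$ is the same as overwriting its colors by $i$. Hence
\[
\Pr[Q\text{ has color }i,\ Q\subseteq W_{2,4}]\le M^{-b}\Pr[Q\subseteq W_{3,3}].
\]
Summing over $i$ and $Q\subseteq\Gamma(v)$ gives
\[
\Pr[{\rm C}]\le M^{1-b}\left(r^b+\delta^b\Pr[{\rm B}]\right)\le2Mk^b\delta^{-\varepsilon b/4}.
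\]

All three probabilities are at most $\delta^{-11a}$ for large $\delta$. Each event is determined by the colors within distance $4$ of $v$, ignoring directions. It is thus independent of all but $3(2\Delta)^9\le\delta^{10a}$ other events. By LLL we can fix a coloring for which no bad event occurs.

{\em Second round.} Weakness and popularity now refer to this fixed coloring. Delete $W_{2,4}$. Every node loses fewer than $r\le\delta/4$ outbound neighbors, so some nodes survive. Independently for each survivor $w$, recolor $w$ as follows. It takes each color $i$ for which $(w,i)$ is $4$-popular with probability $\delta^{\varepsilon/4-1}$, and otherwise keeps its color. Since (A) fails, these probabilities sum to at most $\delta^{-\varepsilon/4}$.

Consider the demand of a survivor $v$ for a color $i$. If it is not $2$-weak, then at least $b$ surviving nodes of $\Gamma(v)$ had color $i$, because (C) fails. All of them lose it with probability at most $\delta^{-\varepsilon b/4}\le\delta^{-12a}$. If the demand is $2$-weak, then at least $\delta/2$ of its literals are $4$-popular, because $v\notin W_{2,4}$. At least $\delta/4$ of these belong to survivors. None of these survivors takes color $i$ with probability at most $\exp(-\delta^{\varepsilon/4}/4)\le\delta^{-12a}$.

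The event that $i$ is missing from the surviving part of $\Gamma(v)$ is independent of all but $M\delta\Delta\le\delta^{2a}$ other such events. A second application of LLL gives a valid partial $M$-coloring. \qed

\subsection{Proof of Theorem \ref{thm2}}

Fix $0<\varepsilon\le1/6$ and put $R=\Delta/\delta$. Then $R\ge\delta$ and $\delta/\ln R\to\infty$.

For the upper bound, take $M=\lceil(1+\varepsilon)\delta/\ln R\rceil+1$. Then $\lambda^\delta\le e^{\delta/(M-1)}\le R^{1/(1+\varepsilon)}$. For large $\delta$, Theorem \ref{thm1} gives
\[
T(M,\delta)\le\delta\left(2+\ln R\cdot\ln(eR)\cdot R^{1/(1+\varepsilon)}\right)\le\Delta ,
\]
so $c(\delta,\Delta)<M$.

For the lower bound, take $M=\lfloor(1-\varepsilon)\delta/\ln R\rfloor$ and $a=1+4/\varepsilon$. If $\Delta\le\delta^a$, Lemma \ref{deletion} gives $c(\delta,\Delta)\ge M$. Otherwise
\[
\lambda^\delta\ge e^{\delta/M}\ge R^{1+\varepsilon}\ge\delta^4R\ge6M\delta\Delta
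\]
for large $\delta$, and Theorem \ref{thm1} gives the same conclusion. Letting $\varepsilon\to0$ completes the proof. \qed

\section{Writing two messages}

The gates need $M\ge3$, because with two colors a single outbound neighbor can satisfy a node. In this section we show that the threshold for $M=2$ is in fact different.

\subsection{Decomposition into braces}

A square matrix with entries in $\{0,\pm1\}$ is {\em sign-nonsingular} (SNS) if its determinant expansion has a non-zero term and all non-zero terms have the same sign. A matrix of order $m$ is {\em $t$-expanding} if any $j$ rows, $1\le j\le m-t$, have non-zero entries in at least $j+t$ columns. By Hall's theorem, deleting any $t$ rows and $t$ columns then leaves a determinant with a non-zero term. In this paper, a {\em brace} is an SNS matrix of order at least $2$ that is both $1$-expanding and $2$-expanding.

The bipartite graph of the non-zero entries of a brace is connected and $2$-extendable, and it has a Pfaffian orientation \cite[1.1 and 3.1]{RST}. Robertson, Seymour and Thomas bounded the number of edges of such graphs \cite[Section 7]{RST}; an equivalent statement is recorded in \cite[Theorem 2.7]{MSW}. In our terms it reads as follows.

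\begin{lemma}[Robertson, Seymour and Thomas]\label{sparse}
A brace of order $m$ has at most $4m-4$ non-zero entries.
\end{lemma}

Every row of a brace has at least two non-zero entries. Lemma \ref{sparse} thus implies that at least two rows have at most three non-zero entries each.

Suppose that a brace has a distinguished non-negative column, called its {\em root}. A row with root entry $1$ has {\em type} $(p,q)$ if it has $p$ entries $+1$ and $q$ entries $-1$ outside the root. Let $n_{pq}$ be the number of rows of type $(p,q)$.

\begin{lemma}[Types of rows]\label{types}
If the order $m$ is $2$, the two rows have types $(1,0)$ and $(0,1)$. If $m\ge3$ and every row with root entry $0$ has at least nine non-zero entries, then
\[
n_{11}+2n_{02}+n_{03}\ge9,\qquad n_{11}+2n_{20}+n_{30}\ge9 .
\]
\end{lemma}
(Proof)
A $2\times2$ submatrix without zeros is SNS, since its complementary minor has a non-zero term. Hence no other column has two equal non-zero entries in rows with root entry $1$. This settles the case $m=2$.

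Let $m\ge3$, and let the rows with root entry $1$ have types $(p_i,q_i)$, $1\le i\le r$. We have just seen that $\sum p_i\le m-1$ and $\sum q_i\le m-1$. Also $p_i+q_i\ge2$, because the brace is $2$-expanding. Thus $r<m$, so some row has root entry $0$, and therefore $m\ge10$. By Lemma \ref{sparse},
\[
r+\sum(p_i+q_i)+9(m-r)\le4m-4 .
\]
Adding $3\sum p_i+\sum q_i\le4(m-1)$ and rearranging, we get
\[
\sum(4-2p_i-q_i)\ge(m+8)/2\ge9 .
\]
The only positive summands come from the types $(1,1)$, $(0,2)$ and $(0,3)$, and they equal $1$, $2$ and $1$. This is the first inequality. The second is symmetric. \qed

A {\em network} is a collection of braces in which each row and each column belongs to exactly one {\em wire}. An {\em internal} wire is directed from a row of one brace to a column of another, and the braces and internal wires form a tree. Each remaining column is an {\em input} wire, and each remaining row is an {\em output} wire. A {\em route} is a sequence of wires in which every step goes from a column of a brace to a row of that brace through a non-zero entry. Its {\em sign} is the product of these entries.

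The next lemma is the classical tight cut decomposition; see \cite{VY}. We include a proof because we need to follow the signs.

\begin{lemma}\label{network}
Let $A$ be a $1$-expanding SNS matrix of order $n\ge2$. There is a network whose inputs and outputs correspond to the columns and rows of $A$, such that for each $A_{ij}\ne0$ there is a route of sign $A_{ij}$ from input $j$ to output $i$.
\end{lemma}
(Proof)
We use induction on $n$. If $A$ is a brace, there is nothing to prove. Otherwise some $s$ rows, $1\le s\le n-2$, meet exactly $s+1$ columns. After reordering,
\[
A=\begin{pmatrix}A_1&0\\E&A_2\end{pmatrix},
\]
where $A_1$ has size $s\times(s+1)$.

Let $E_{ij}\ne0$. The non-zero terms of $\det A$ containing $E_{ij}$ arise by combining any non-zero term of $A_1$ without column $j$ and any non-zero term of $A_2$ without row $i$. Such terms exist because $A$ is $1$-expanding. Since $A$ is SNS, both minors are SNS, say with determinant signs $\alpha_j$ and $\beta_i$. Moreover $E_{ij}=\sigma(-1)^{i+j}\alpha_j\beta_i$ for a fixed sign $\sigma$.

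Put $v_j=(-1)^j\alpha_j$ and $u_i=\sigma(-1)^i\beta_i$, with the value $0$ for zero columns and zero rows of $E$. Then $E_{ij}=u_iv_j$ whenever $E_{ij}\ne0$. Cofactor expansion shows that
\[
A'=\begin{pmatrix}A_1\\v\end{pmatrix},\qquad A''=\begin{pmatrix}u&A_2\end{pmatrix}
\]
are SNS. Their orders lie between $2$ and $n-1$.

Both matrices are $1$-expanding. For a proper set of rows of $A'$ that contains $v$, replace $v$ by all lower rows and apply the condition for $A$. For a proper set of rows of $A''$ that meets the column $u$, add all upper rows and apply the condition for $A$. All other sets inherit the condition directly.

Take networks for $A'$ and $A''$, and join the output $v$ to the input $u$. The route for $E_{ij}$ passes through the new wire and has sign $v_ju_i$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Thomassen \cite{Thomassen} constructed graphs on $n$ nodes with minimum outbound degree $\lfloor\frac12\log_2n\rfloor$ and no even cycle; see also \cite{AL}. By Example \ref{even}, taking $n=4^\delta$ gives the upper bound.

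For the lower bound, let $\delta$ be large and let $G$ be a $(\delta,\Delta)$-graph without even cycles. By passing to a strong component with no outgoing edges, we may assume that $G$ is strongly connected. Let $A$ be its adjacency matrix plus the identity. Odd cycles are even permutations, so $A$ is SNS. Strong connectivity makes $A$ $1$-expanding. Each row has at least $\delta+1$ ones, and each column has at most $\Delta+1$. Take the network given by Lemma \ref{network}.

{\em Choosing a branch.} The {\em size} of a wire is the number of inputs that have a route to it. Outputs have size at least $\delta+1>8$. Cutting an internal wire $w$ divides the tree into a tail side and a head side. We call the head side the {\em branch} of $w$, and say that it is {\em outward} if all its internal wires point away from $w$.

We claim that some internal wire of size at most $8$ has an outward branch. The network is not a single brace, since it would then have an output of size at most $3$. Choose an internal wire $w$ with the smallest tail side, and let $B$ be the brace at its tail. By minimality, all internal wires of this side point away from $B$. In particular, all columns of $B$ are inputs. Some row of $B$ other than $w$ has at most three non-zero entries, and its wire is as claimed.

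Among the wires in the claim, choose $w_0$ with the smallest branch. In each brace of this branch, exactly one column is an internal wire, and we take it as the root. A row with root entry $0$ has at least nine non-zero entries. Otherwise it would be an internal wire of size at most $8$ with a smaller outward branch.

Working away from $w_0$, negate rows to make all root columns non-negative. Whenever the row of an internal wire is negated, negate its column as well. This leaves the signs of input-to-output routes unchanged, except that all routes to one output may be reversed together. So for each output $y$, the routes from the inputs $j$ with $A_{yj}=1$ still have a common sign. Lemma \ref{types} now applies to every brace of the branch.

{\em Weights.} The {\em children} of a root wire are the rows of its brace that have root entry $1$ and a type $(p,q)$ with $p+q\le3$. For a chain of children $w_0,w_1,\dots,w_t=w$, let $\ell(w)$ be the sum of $p+q$ and let $d(w)$ be the sum of $p-q$, both taken over $w_1,\dots,w_t$. Put
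\[
H=\lceil\delta^{1/3}\rceil,\quad f(x)=\cos\frac{\pi x}{2H},\quad
\theta=2\Big(1-\frac1\delta\Big)f(1).
\]
Then $1<\theta<2$. Let $\cal T$ consist of $w_0$ and those descendants whose entire chain satisfies $|d|<H$. For $w\in\cal T$ we have $f(d(w))\ge1/H$, and we define
\[
\mu(w)=\theta^{-\ell(w)}f(d(w)).
\]
We claim that every internal wire $w\in\cal T$ satisfies
\begin{equation}\label{growth}
\mu(w)\le\Big(1-\frac1\delta\Big)\sum_{w'}\mu(w'),
\end{equation}
where $w'$ runs over the children of $w$ in $\cal T$.

If $w$ enters a brace of order $2$, equality holds, because $f(x+1)+f(x-1)=2f(1)f(x)$ and $f(\pm H)=0$. For a larger brace, assume by symmetry that $d(w)\ge0$. A child $w'$ of type $(1,1)$, $(0,2)$ or $(0,3)$ has $|d(w')|\le\max\{d(w),3\}$. It therefore lies in $\cal T$, and $f(d(w'))\ge f(3)f(d(w))$. By Lemma \ref{types}, the sum in (\ref{growth}) is at least
\[
\Big(\frac{n_{11}}4+\frac{n_{02}}4+\frac{n_{03}}8\Big)f(3)\mu(w)\ge\frac98f(3)\mu(w).
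\]
As $f(3)\to1$, this proves (\ref{growth}) for large $\delta$.

Let $S>0$ be the total weight of ${\cal T}\setminus\{w_0\}$, and let $S_{out}$ be the total weight of the outputs in $\cal T$. Summing (\ref{growth}) gives $S-S_{out}\le(1-1/\delta)S$, that is,
\begin{equation}\label{leaves}
S_{out}\ge S/\delta .
\end{equation}

{\em Charging the outputs.} Let $y\in\cal T$ be an output, with chain $w_0,\dots,w_t=y$. Consider the inputs $j$ with $A_{yj}=1$. At most eight of their routes to $y$ pass through $w_0$. Each of the others begins with a non-zero entry outside the root in some row $w_i$, $i\ge1$, and then follows the chain. There are at least $\delta-7$ such entries, and they all have the same sign. Charge $y$ to the first $w_i$ that contains one of them.

Over $w_i,\dots,w_t$, either the numbers $p$ or the numbers $q$ sum to at least $\delta-7$. The two sums differ by $|d(y)-d(w_{i-1})|<2H$. Since $w_i$ itself has $p+q\le3$,
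\[
\ell(y)-\ell(w_i)\ge L:=2\delta-2H-17,
\]
and so $\mu(y)\le H\theta^{-L}\mu(w_i)$.

The row $w_i$ meets at most three inputs, and each column of $A$ has at most $\Delta+1$ ones. Hence at most $3(\Delta+1)$ outputs are charged to any one wire, and
\[
S_{out}\le3(\Delta+1)H\theta^{-L}S .
\]
Together with (\ref{leaves}) and $\theta=2(1-O(\delta^{-2/3}))$, this yields
\[
\Delta+1\ge\frac{\theta^L}{3H\delta}=4^{\delta-O(\delta^{1/3})},
\]
which completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{EnGad} E. En Gad, A. Jiang, and J. Bruck, ``Compressed encoding for rank modulation,'' in {\em Proc. IEEE ISIT}, 2011.
\bibitem{WIO} T. Wadayama, T. Izumi, and H. Ono, ``Subgraph domatic problem and writing capacity of memory devises with restricted state transitions,'' arXiv:1501.04402, 2015.
\bibitem{Feige} U. Feige, M. M. Halld\'orsson, G. Kortsarz, and A. Srinivasan, ``Approximating the domatic number,'' {\em SIAM J. Comput.}, vol. 32, 2002.
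\bibitem{BPRS} B. Bollob\'as, D. Pritchard, T. Rothvo{\ss}, and A. Scott, ``Cover-decomposition and polychromatic numbers,'' {\em SIAM J. Discrete Math.}, vol. 27, 2013.
\bibitem{AL} N. Alon and N. Linial, ``Cycles of length 0 modulo $k$ in directed graphs,'' {\em J. Combin. Theory Ser. B}, vol. 47, pp. 114--119, 1989.
\bibitem{Sason} I. Sason, ``The Lov\'asz local lemma: Foundations and applications,'' arXiv:2603.07245, 2026.
\bibitem{Thomassen} C. Thomassen, ``Even cycles in directed graphs,'' {\em European J. Combin.}, vol. 6, 1985.
\bibitem{GST} H. Gebauer, T. Szab\'o, and G. Tardos, ``The local lemma is asymptotically tight for SAT,'' {\em J. ACM}, vol. 63, 2016.
\bibitem{BP} K. A. Baker and A. F. Pixley, ``Polynomial interpolation and the Chinese remainder theorem for algebraic systems,'' {\em Math. Z.}, vol. 143, 1975.
\bibitem{RST} N. Robertson, P. D. Seymour, and R. Thomas, ``Permanents, Pfaffian orientations, and even directed circuits,'' {\em Ann. of Math.}, vol. 150, pp. 929--975, 1999.
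\bibitem{AS} N. Alon and J. H. Spencer, {\em The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{Zelinka} B. Zelinka, ``Domatic number and degrees of vertices of a graph,'' {\em Math. Slovaca}, vol. 33, 1983.
\bibitem{Alon} N. Alon, ``Transversal numbers of uniform hypergraphs,'' {\em Graphs Combin.}, vol. 6, 1990.
\bibitem{MSW} M. Garlet Millani, R. Steiner, and S. Wiederrecht, ``Colouring non-even digraphs,'' arXiv:1903.02872, 2019.
\bibitem{VY} V. V. Vazirani and M. Yannakakis, ``Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs,'' {\em Discrete Appl. Math.}, vol. 25, 1989.
\end{thebibliography}

\end{document}
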